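# Sharp Limits to Predictability in Density Autoregressions with Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how predictable the data generated by a functional autoregression of densities can be. We consider stationary models with i.i.d. errors and nonnegative realizations, observed through $N$ conditionally independent draws per period. Every such model is a mixture of cohorts of fixed sizes, each responding to at most one shock. As a result, correlations over time have ceilings that depend on $N$ alone, whatever the autoregressive operator and the error distribution. The ceiling is $1-2^{-N}$ between arbitrary functions of past and future data, $N/(N+1)$ between sample moments at two dates, and $1-(2\pi^2+o(1))^{1/3}N^{-2/3}$ between a sample moment and its own lag. The last ceiling drops to $(1+\sqrt{2/N})^{-2}$ if the moment has ARCH-type dynamics. All of these are best possible. We also characterize, apart from boundary cases, the VARMA impulse responses that some vector of moments with a given pooled variance can have in such a model.

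*JEL classification codes:* C14, C22, C53

*Key words and phrases:* functional autoregression, time-varying density, moment dynamics, predictability, maximal correlation, Nash inequality

## 1 Introduction

Some features of economic distributions are much easier to forecast than others. Hu, Park and Qian (2025) measure these differences by fitting a functional autoregressive (FAR) model with i.i.d. errors directly to the densities of cross-sectional or intra-period distributions. Their model contains ARCH-type dynamics as a special case and assigns an $R^2$ to every moment. For the second moment of exchange rate returns, they estimate an $R^2$ of 0.81 from about 1,880 observations per period.

We ask how large such a number could have been. At first sight there is no limit, since the autoregressive operator is nonparametric and may have eigenvalues arbitrarily close to one. Densities are nonnegative, however. Long-lived shocks must therefore be small, and small shocks are hidden by sampling noise. In this paper, we determine the outcome of this trade-off exactly.

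The difficulty of reconciling linear dynamics with nonnegativity is well known. It motivates the transformations of Petersen and Müller (2016) and Seo and Beare (2019), and Beare (2017) shows that it excludes the stochastic trends of Chang, Kim and Park (2016). The closest work is Seo (2026). He gives a necessary and sufficient condition, in terms of the support of the errors, for a stationary linear process to remain in a cone, and he rules out Gaussian errors and fractional filters for densities. In a one-dimensional example with autoregressive coefficient $\alpha$, he also obtains the variance bound $(1-\alpha)/(1+\alpha)$. He leaves explicit restrictions for general operator coefficients, as well as dependent errors, for further work. We start from his support condition and derive sharp restrictions in which the support no longer appears.

We first show that the state density is a mixture of cohorts with nonrandom weights. This leads to an inequality between the impulse responses of any vector of moments and its pooled variance. Conversely, any VARMA impulse responses that satisfy the inequality strictly occur for some vector of moments in some model.

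We then turn to data consisting of $N$ conditionally independent draws per period. Table 1 gives the suprema of several correlations over all stationary, density-valued FAR models with i.i.d. errors.

| First variable | Second variable | Supremum of the correlation |
|---|---|---|
| Sample moment of ARCH type | Its own lag | $(1+\sqrt{2/N})^{-2}$ |
| Sample moment | Its own lag | $1-(2\pi^2+o(1))^{1/3}N^{-2/3}$ |
| Sample moment | Any lagged sample moment | $N/(N+1)$ |
| Any statistic of one period | Its own lag | $1-(2\pi^2+o(1))N^{-2}\ln^2N$ |
| Sample moment | Any function of past data | $1-(1+o(1))N^{-2}\ln N$ |
| Any function of future data | Any function of past data | $1-2^{-N}$ |

*Table 1: Ceilings on Predictability*

The first ceiling holds for any two sample moments at consecutive dates if the first-order autocovariance operator is self-adjoint. For $N=1880$, it then limits the $R^2$ to 0.88.

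Several of our tools have earlier sources. The bound for general statistics adapts an argument of Madiman and Barron (2007) to the martingale projections of Hannan (1973). Given the cohort representation, the last row of Table 1 is essentially an application of the formula of Chang and Chen (2024, Theorem 1.5) for the maximal correlation of random subvectors. The second row uses the sharp Nash inequality of Carlen and Loss (1993). Our extremal models are density-valued relatives of the mixture time series of Jacobs and Lewis (1978).

Section 2 presents the model and its cohort representation. Section 3 characterizes the attainable moment dynamics. Section 4 establishes the ceilings and extends two of them to heteroskedastic errors. Section 5 discusses empirical magnitudes and limitations, and Section 6 concludes. The proofs are in the Appendix.

## 2 The Model and Preliminaries

This section states our assumptions and the representation on which the analysis rests.

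### 2.1 The Model

Let $C$ be a compact interval and $H=\{w\in L^2(C):\langle 1,w\rangle=0\}$. The state density at date $t\in\mathbb Z$ is $f_t=\mu+w_t$, where $\mu\in L^2(C)$ is the mean density and
$$
w_t=Aw_{t-1}+\varepsilon_t. \tag{1}
$$

**Assumption 1.** (a) $A$ is a bounded linear operator on $H$ with $\|A^k\|<1$ for some $k\ge1$. (b) The errors $(\varepsilon_t)$ are i.i.d. in $H$, with $\mathbb E\varepsilon_t=0$ and $\mathbb E\|\varepsilon_t\|^2<\infty$. (c) The stationary solution $f_t=\mu+\sum_{k\ge0}A^k\varepsilon_{t-k}$ is a probability density a.s.

We call such a model a *density autoregression*, and write $Q=\mathbb E(w_t\otimes w_t)$ and $P=\mathbb E(w_t\otimes w_{t-1})=AQ$. See Bosq (2000) for background. Hu, Park and Qian also require a compact $A$ and finite fourth moments. Our upper bounds need neither, and our extremal models have both.

**Assumption 2.** Conditionally on all the errors, the observations $X_{ti}$, for $t\in\mathbb Z$ and $1\le i\le N$, are independent, and $X_{ti}$ has density $f_t$.

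Throughout, $u$ and $v$ are bounded measurable functions on $C$. We call $\langle v,f_t\rangle$ the *$v$-moment* and denote its autocovariance function by $\gamma_v$. Power moments and tail probabilities are examples. The *sample moment* and the *pooled variance* are
$$
\bar v_t=\frac1N\sum_{i=1}^Nv(X_{ti}),\qquad V=\int_C\big(v-\langle v,\mu\rangle\big)^2\mu .
$$
If $\hat f_t$ is a kernel estimator with a bounded kernel and a nonrandom bandwidth, then $\langle v,\hat f_t\rangle$ is itself the sample moment of a smoothed version of $v$. Conditioning on the errors gives
$$
\operatorname{var}\bar v_t=\frac{V+(N-1)\gamma_v(0)}N,\qquad
\operatorname{cov}(\bar v_t,\bar u_s)=\operatorname{cov}\big(\langle v,f_t\rangle,\langle u,f_s\rangle\big)\quad(s\ne t). \tag{2}
$$
Correlations are taken only between variables with finite positive variances.

We say that $v$ is of *ARCH type* with coefficient $\alpha\in(-1,1)$ if $\langle v,Aw\rangle=\alpha\langle v,w\rangle$ for all $w\in H$. With $v(x)=x^2$, this is the ARCH specification of Hu, Park and Qian.

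### 2.2 Cohort Representation

Let $S$ be the support of the distribution of $\varepsilon_t$.

**Lemma 1.** *Under Assumption 1, there are nonrandom weights $m_0,m_1,\ldots,m_\infty\ge0$ summing to one, a density $h_\infty$, and continuous maps $h_k$ from $S$ to the densities in $L^2(C)$, such that a.s.*
$$
f_t=m_\infty h_\infty+\sum_{k=0}^\infty m_kh_k(\varepsilon_{t-k}),\qquad
A^k\varepsilon_t=m_k\big[h_k(\varepsilon_t)-\mathbb Eh_k(\varepsilon_t)\big].
$$

The population thus behaves as if a fixed fraction $m_k$ responded only to the shock of $k$ periods ago. Over its whole life, a shock has at most one unit of mass at its disposal.

The following *shift model* is the basic example. Fix a density $\mu\in L^2(C)$ and positive weights $m_0,\ldots,m_{L-1}$ summing to one. Let $(Z_t)$ be i.i.d. on a finite set, with probabilities $p_z>0$. Partition $C$ into sets $C_{kz}$ of $\mu$-mass $m_kp_z$, and put
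$$
f_t=\mu\,\frac{1\{Z_{t-k}=z\}}{p_z}\quad\text{on }C_{kz}. \tag{3}
$$
The Appendix verifies that this is a density autoregression with $A$ of finite rank.

## 3 Attainable Moment Dynamics

In this section, we study the moments of the state distributions themselves. Let $v=(v_1,\ldots,v_d)'$ have pooled variance matrix $V$, and let
$$
\Omega_k=\operatorname{var}\langle v,A^k\varepsilon_t\rangle
$$
be the variance matrix of its response to a shock after $k$ periods.

**Theorem 2.** *(a) Under Assumption 1, every positive semidefinite $d\times d$ matrix $W$ satisfies*
$$
\sum_{k=0}^\infty(\operatorname{tr}W\Omega_k)^{1/2}\le(\operatorname{tr}WV)^{1/2}. \tag{4}
$$

*(b) Conversely, let $\Psi_k=GB^kD$ be $d\times\ell$ matrices, where $B$ has spectral radius less than one, and let $V$ be positive definite. Suppose that (4) holds strictly, with $\Omega_k=\Psi_k\Psi_k'$, for every nonzero positive semidefinite $W$. Then, for any density $\mu\in L^2(C)$, there are a density autoregression with mean $\mu$ and $A$ of finite rank, and a bounded $v$ with pooled variance $V$, such that*
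$$
\langle v,A^k\varepsilon_t\rangle=\Psi_ke_t\quad\text{for all }k\ge0,
$$
*where $(e_t)$ is i.i.d. with mean zero and identity variance.*

Part (b) covers the impulse responses of every stable VARMA model. Apart from boundary cases, (4) is therefore the only restriction linking such responses to the pooled variance, as long as the functions $v$ may be chosen freely.

For a scalar $v$ with $V>0$, let $\eta_v=\gamma_v(0)/V$ be the share of the pooled variance that is due to variation over time.

**Corollary 3.** *Under Assumption 1, the following hold.*

*(a) $\sum_{j\in\mathbb Z}|\gamma_v(j)|\le V$ for every $v$.*

*(b) If $v$ is of ARCH type with coefficient $\alpha$, then $\eta_v\le(1-|\alpha|)/(1+|\alpha|)$.*

*(c) If in addition $u$ is of ARCH type with coefficient zero, then*
$$
\eta_u+\alpha^2\,\frac{1+|\alpha|}{1-|\alpha|}\,\eta_v\le1 .
$$

By part (a), the long-run variance of a moment never exceeds the variance of a single observation $v(X_{ti})$. Part (b) extends the bound in Example 1 of Seo (2026) to any ARCH-type moment of any density autoregression. Part (c) shows that moments evolving at different speeds compete for the same mass. For instance, a mean that fluctuates strongly but unpredictably leaves less room for persistent volatility.

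## 4 Analysis of Predictability

We now turn to the observations. Let $\mathcal F_s=\sigma(\varepsilon_j:j\le s)$, and for a square integrable $Y$ define
$$
\Delta_sY=\mathbb E(Y|\mathcal F_s)-\mathbb E(Y|\mathcal F_{s-1}).
$$
We write $\|\cdot\|_2$ for the root mean square of a random variable. Set $m_k=0$ for $k<0$, and put
$$
q(m)=1-(1-m)^N,\qquad\phi(m)=\frac{Nm}{1+(N-1)m}.
$$
In the sums below, a term with a zero denominator has a zero numerator and is omitted.

**Lemma 4.** *Under Assumptions 1 and 2, let $Y$ be a square integrable function of the observations at the dates in a set $\mathcal T$, and let $M_s=\sum_{t\in\mathcal T}m_{t-s}$. Then*
$$
\sum_s\frac{\|\Delta_sY\|_2^2}{q(M_s)}\le\operatorname{var}Y,\qquad
\sum_s\frac{\|\Delta_s\bar v_t\|_2^2}{\phi(m_{t-s})}\le\operatorname{var}\bar v_t .
$$
*If $Y'$ is a square integrable function of the observations at dates outside $\mathcal T$, then*
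$$
|\operatorname{cov}(Y,Y')|\le\sum_s\|\Delta_sY\|_2\|\Delta_sY'\|_2 .
$$

### 4.1 Forecasts from Past Observations

A shock links two samples only if it reaches both, and its mass has to be divided between them. This gives the following ceilings.

**Theorem 5.** *Under Assumptions 1 and 2, the following hold for every $N\ge1$.*

*(a) For all $u,v$ and $s\ne t$,*
$$
|\operatorname{corr}(\bar v_t,\bar u_s)|\le\frac N{N+1}.
$$

*(b) For every function $Y$ of the observations before date $t$,*
$$
\operatorname{corr}^2(\bar v_t,Y)\le\max_{0\le m\le1}\frac{Nm(1-m^N)}{1+(N-1)m},
$$
*and the right-hand side is $1-(2+o(1))N^{-2}\ln N$ as $N\to\infty$.*

*(c) If $Y$ and $Y'$ are functions of the observations at two disjoint sets of dates, then*
$$
|\operatorname{corr}(Y,Y')|\le1-2^{-N}.
$$

*Each bound is attained, at consecutive dates, in a density autoregression with $A$ of rank one.*

The $R_v^2$ of Hu, Park and Qian refers to the unobserved densities and can equal one. Its counterpart for observed data is
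$$
R^2_{v,N}=\sup_u\operatorname{corr}^2(\bar v_t,\bar u_{t-1}),
$$
which is at most $N^2/(N+1)^2$ by part (a). Part (b) bounds the $R^2$ of every forecast of a sample moment, even one that uses the entire past and full knowledge of the model.

### 4.2 Persistence of Sample Statistics

In the models that attain Theorem 5, one statistic announces the next value of another. It is harder for a statistic to predict itself, because each shock must then be spread over many periods. Define
$$
c_N=\sup_a\frac{N\sum_ka_ka_{k+1}}{1+(N-1)\sum_ka_k^2},\qquad b_N=\big(1+\sqrt{2/N}\big)^{-2}, \tag{5}
$$
where $a$ ranges over the probability distributions on $\{0,1,\ldots\}$.

**Theorem 6.** *Over all models satisfying Assumptions 1 and 2, the following hold.*

*(a) The supremum of $|\operatorname{corr}(\bar v_t,\bar v_{t-1})|$ is $c_N$. It is unchanged if $\mu$ and $v$ are fixed in advance with $V>0$. As $N\to\infty$,*
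$$
1-c_N\sim(2\pi^2)^{1/3}N^{-2/3}.
$$

*(b) For statistics $Y_t=g(X_{t1},\ldots,X_{tN})$ with $g$ arbitrary, the supremum of $|\operatorname{corr}(Y_t,Y_{t-1})|$ is $1-(2\pi^2+o(1))N^{-2}\ln^2N$ as $N\to\infty$.*

*(c) For the same statistics, the supremum of $\sum_{j\ge1}|\operatorname{corr}(Y_t,Y_{t-j})|$ is $N/2$.*

The constant in part (a) is reached by hump-shaped responses that last about $(2\pi^2N)^{1/3}$ periods. Geometrically decaying responses give a slower rate.

**Theorem 7.** *Under Assumptions 1 and 2, the following hold.*

*(a) If $v$ is of ARCH type, then $|\operatorname{corr}(\bar v_t,\bar v_{t-1})|\le b_N$.*

*(b) If $P$ is self-adjoint, then $|\operatorname{corr}(\bar v_t,\bar u_{t-1})|\le b_N$ for all $u$ and $v$, so that $R^2_{v,N}\le b_N^2$.*

*For any given $\mu$ and $v$ with $V>0$, neither bound can be lowered. Both are attained if $v$ takes finitely many values.*

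Our extremal models have $Q$ of finite rank, whereas Hu, Park and Qian assume that $Q$ is injective. That requirement does not change the suprema over all models. Take $\mu$ uniform and replace $w_t$ by $(1-\delta)w_t+\delta\zeta_t$. Here $(\zeta_t)$ is an independent, centered i.i.d. sequence with $|\zeta_t|\le\mu$, whose support spans the kernel of $Q$. Then let $\delta\to0$.

### 4.3 Heteroskedastic Errors

The rates $N^{-1/2}$ and $N^{-2/3}$ survive when the errors are scaled by a volatility that is bounded away from zero.

**Assumption 3.** The errors are $\varepsilon_t=\omega_t\zeta_t$, where $(\omega_t,\zeta_t)$ is strictly stationary and, for some filtration $(\mathcal H_t)$, the following hold. (a) $\zeta_t\in H$ is $\mathcal H_t$-measurable and independent of $\mathcal H_{t-1}$, with $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|^2<\infty$. (b) The scalar $\omega_t\ge1$ is $\mathcal H_{t-1}$-measurable, with $\kappa=\mathbb E\omega_t^2<\infty$.

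**Theorem 8.** *Suppose Assumptions 1 and 2 are satisfied with Assumption 3 in place of Assumption 1(b), and let $N_\kappa=1+\kappa(N-1)$. Then (4) holds with $\kappa V$ in place of $V$. The upper bounds in Theorems 6(a) and 7 hold with $(\kappa N/N_\kappa)c_{N_\kappa}$ and $(\kappa N/N_\kappa)b_{N_\kappa}$ in place of $c_N$ and $b_N$.*

Since $\kappa N/N_\kappa=1+O(1/N)$, the effect on these bounds is, to first order, that of replacing $N$ by $\kappa N$. We do not claim that they are sharp when $\kappa>1$.

Some condition on the errors is needed. On $C=[0,1]$, let $v=1$ on one half and $v=-1$ on the other. Let $f_t=1+Z_tv$, where $(Z_t)$ is a symmetric Markov chain on $\{-1,1\}$ with autocorrelation $\alpha$. This process satisfies (1) with martingale difference errors. Yet $\bar v_t=Z_t$ has autocorrelation $\alpha$ for every $N$.

## 5 Empirical Implications

The ceiling in Theorem 7 is of the same size as estimates found in practice. In their exchange rate application, Hu, Park and Qian report an $R^2$ of 0.8091 for the second moment, with bootstrap interval $[0.6214,0.8727]$. At their average sample size $N=1880$, we have $b_N=0.938$ and $b_N^2=0.880$. If 15-minute returns were grouped by day, so that $N=96$, no density autoregression with self-adjoint $P$ could produce an $R^2_{v,N}$ above 0.59 under Assumption 2.

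These figures indicate magnitudes and are not a test. High frequency returns need not satisfy Assumption 2, the bandwidths in that application depend on the data, and $P$ need not be self-adjoint. Moreover, our bounds rely on exact nonnegativity. They do not apply to a linear process that is truncated at zero and rescaled, as in the simulations of that paper. A population correlation above a ceiling would show that at least one of the assumptions behind it fails, without identifying which.

## 6 Conclusions

A stationary autoregression of densities with i.i.d. errors divides one unit of mass among the lags of each shock. This fact determines the attainable VARMA dynamics of its moments, apart from boundary cases. Under conditionally independent sampling, it also yields sharp ceilings on predictability that depend only on the number of observations per period. Under such sampling, greater persistence requires dependent errors or nonlinear dynamics. No choice of the autoregressive operator can supply it.

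## Appendix: Mathematical Proofs

**Verification of the shift model.** Suppose $w_t=J\xi_t$, where $J$ is an injective linear map from a finite dimensional space into $H$. Suppose also that $\xi_t=F\xi_{t-1}+\nu_t$ is stationary, where $F$ has spectral radius less than one and $(\nu_t)$ is bounded, centered and i.i.d. Let $J^+$ be the Moore–Penrose inverse. Then (1) holds with $A=JFJ^+$ and $\varepsilon_t=J\nu_t$, and $A^k=JF^kJ^+\to0$.

In (3), each $f_t$ is a density. Let $\chi_t(z)=1\{Z_t=z\}/p_z-1$, which lies in the subspace $\sum_zp_z\chi(z)=0$. Then $w_t=\mu\chi_{t-k}(z)$ on $C_{kz}$. The preceding paragraph applies with $\xi_t=(\chi_t,\ldots,\chi_{t-L+1})$ and $F$ the nilpotent shift.

We call the model *binary* if $Z_t$ is uniform on $\{-1,1\}$. In that case, let $u_k$ equal $z$ on $C_{kz}$ and zero elsewhere. Let $n_{tk}$ count the observations at date $t$ in $C_{k,1}\cup C_{k,-1}$. The vectors $(n_{tk})_k$ are multinomial with parameters $N$ and $(m_k)$, and they are independent over $t$ and of $(Z_t)$. The sample moment of $u_k$ and its sign are
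$$
\bar u_{k,t}=Z_{t-k}\,n_{tk}/N,\qquad\operatorname{sgn}\bar u_{k,t}=Z_{t-k}1\{n_{tk}>0\}. \tag{6}
$$

**Proof of Lemma 1.** The conditional mean of $f_t$ given $\varepsilon_t,\ldots,\varepsilon_{t-n}$ is $\mu+\sum_{k\le n}A^k\varepsilon_{t-k}$, and it is nonnegative. The nonnegative cone is closed, and these errors have joint support $S^{n+1}$. Hence
$$
\mu+\sum_{k\le n}A^ke_k\ge0\quad\text{for all }e_0,\ldots,e_n\in S.
$$
This is the support condition of Seo (2026, Theorem 1). The envelopes we now introduce are analogous to those he uses for quantile slopes in his Theorem 5.

Take a countable dense set $S_0\subset S$ and define $g_k=\sup_{e\in S_0}(-A^ke)$ pointwise. Taking the supremum over each $e_k$ separately gives $\sum_{k\le n}g_k\le\mu$ a.e. The set $\{w\in L^2(C):w\ge-g_k\}$ is closed and convex. It contains $A^kS_0$, hence $A^kS$, and hence $\mathbb EA^k\varepsilon_t=0$. Thus $g_k\ge0$, and $g_\infty=\mu-\sum_kg_k\ge0$.

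Let $m_k=\int g_k$ for $0\le k\le\infty$. For finite $k$ and $e\in S$, the function $g_k+A^ke$ is nonnegative. Its integral is $m_k$, whatever $e$ is, because $A^ke\in H$. Put $h_k(e)=(g_k+A^ke)/m_k$ and $h_\infty=g_\infty/m_\infty$. If a weight is zero, the corresponding numerator vanishes, and we take $\mu$ as the density. Both identities follow. ∎

**Proof of Theorem 2.** (a) Center $v$ so that $\langle v,\mu\rangle=0$, and write $|x|_W^2=x'Wx$. By Lemma 1 and Jensen's inequality,
$$
\operatorname{tr}W\Omega_k\le m_k^2\,\mathbb E|\langle v,h_k(\varepsilon_t)\rangle|_W^2\le m_k^2\int|v|_W^2\,\mathbb Eh_k(\varepsilon_t).
$$
Since $\sum_km_k\mathbb Eh_k(\varepsilon_t)\le\mu$, we obtain
$$
\sum_k\frac{\operatorname{tr}W\Omega_k}{m_k}\le\operatorname{tr}WV. \tag{7}
$$
Now (4) follows from the Cauchy–Schwarz inequality and $\sum_km_k\le1$.

(b) We first choose the weights. The set of positive semidefinite $W$ with $\operatorname{tr}WV=1$ is compact and convex. The left-hand side of (4) is continuous on it, and so is bounded there by some $\theta\in(0,1)$. For each $L$ and each such $W$,
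$$
\inf_a\sum_{k<L}\frac{\operatorname{tr}W\Omega_k}{a_k}=\Big(\sum_{k<L}(\operatorname{tr}W\Omega_k)^{1/2}\Big)^2\le\theta^2<\theta,
$$
where $a$ ranges over the positive probability vectors of length $L$. The objective is convex in $a$ and linear in $W$. By the minimax theorem of Sion (1958), a single $a$ makes it less than $\theta$ for all such $W$. Hence $\sum_{k<L}\Omega_k/a_k\preceq\theta V$. Fix $\delta>0$, independent of $L$, with $\theta<1-2\delta$, and put $m_k=(1-2\delta)a_k$.

Let $B$ be $n\times n$, let $(e_t)$ be i.i.d. uniform on $\{-1,1\}^\ell$, and let $x_t=\sum_kB^kDe_{t-k}$. Choose a constant $R>0$ that bounds the $\ell^1$ norm of $x_t$. Since $B^L\to0$, we may fix $L$ so that
$$
M=V-\sum_{k<L}\Omega_k/m_k-(R^2/\delta)\,GB^L(GB^L)'
$$
is positive semidefinite.

Partition $C$ into $L+2$ blocks as in the following table. Split each block into cells of equal $\mu$-mass indexed by $z$, and define $f_t$ and $v$ on each cell as shown.

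| Block | Mass | Index $z$ | $f_t/\mu$ | $v$ |
|---|---|---|---|---|
| $k<L$ | $m_k$ | $\{-1,1\}^\ell$ | $2^\ell1\{e_{t-k}=z\}$ | $\Psi_kz/m_k$ |
| $L$ | $\delta$ | $\{-1,1\}^n$ | $1+z'x_{t-L}/R$ | $RGB^Lz/\delta$ |
| $L+1$ | $\delta$ | $\{-1,1\}^d$ | $1$ | $(M/\delta)^{1/2}z$ |

Each $f_t$ is a density. Under $\mu$, the function $v$ has mean zero on every block and total variance $V$. Moreover,
$$
\langle v,f_t\rangle=\sum_{k<L}\Psi_ke_{t-k}+GB^Lx_{t-L}=\sum_{k\ge0}\Psi_ke_{t-k}. \tag{8}
$$

Define $\chi_t$ as for the shift model, with $Z_t=e_t$. Then $w_t$ is an injective linear image of $\xi_t=(\chi_t,\ldots,\chi_{t-L+1},x_{t-L})$. We have $x_{t-L}=Bx_{t-L-1}+De_{t-L}$ and $e_{t-L}=2^{-\ell}\sum_zz\chi_{t-L}(z)$. Thus $(\xi_t)$ is an autoregression with errors $(\chi_t,0,\ldots,0)$. Its matrix is block triangular, with a nilpotent block and the block $B$. The first paragraph of this Appendix therefore gives (1), with $A$ of finite rank and $\varepsilon_t$ a function of $e_t$. Conditioning (8) on $e_{t-k}$ yields $\langle v,A^k\varepsilon_{t-k}\rangle=\Psi_ke_{t-k}$. ∎

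**Proof of Corollary 3.** Let $\sigma_k^2=\operatorname{var}\langle v,A^k\varepsilon_t\rangle$. The moving average representation and (4) give
$$
\gamma_v(0)=\sum_k\sigma_k^2,\qquad|\gamma_v(j)|\le\sum_k\sigma_k\sigma_{k+|j|},\qquad\Big(\sum_k\sigma_k\Big)^2\le V. \tag{9}
$$
Summing over $j$ proves (a). Part (b) follows because $\gamma_v(j)=\alpha^{|j|}\gamma_v(0)$.

For (c), scale $u$ and $v$ to have unit pooled variances, so that $\sigma_k^2=\alpha^{2k}(1-\alpha^2)\eta_v$. Apply (4) to $(u,v)'$ with $W=\operatorname{diag}(x^2,y^2)$, where $x,y\ge0$ and $x^2+y^2=1$. The term $k=0$ is at least $x\eta_u^{1/2}$. The other terms sum to $y|\alpha|[\eta_v(1+|\alpha|)/(1-|\alpha|)]^{1/2}$. Maximizing over $(x,y)$ proves the claim. ∎

**Proof of Lemma 4.** By Lemma 1, we may generate the data as follows. Draw labels $K_{ti}$ with distribution $(m_k)_{0\le k\le\infty}$ and uniform variables $U_{ti}$, all independent of each other and of the errors. If $K_{ti}=k$, let $X_{ti}$ be the $U_{ti}$-quantile of $h_k(\varepsilon_{t-k})$, or of $h_\infty$ when $k=\infty$. Let $\mathcal G$ be generated by all the labels and uniform variables, and put
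$$
D_s=\mathbb E(Y|\mathcal G\vee\mathcal F_s)-\mathbb E(Y|\mathcal G\vee\mathcal F_{s-1}).
$$
These are martingale differences, so $\sum_s\mathbb ED_s^2\le\operatorname{var}Y$. By independence, $\Delta_sY=\mathbb E(D_s|\mathcal F_s)$.

Let $E_s\in\mathcal G$ be the event that $K_{ti}=t-s$ for some $t\in\mathcal T$ and some $i$. The variable $Y1_{E_s^c}$ does not depend on $\varepsilon_s$, so $D_s=0$ outside $E_s$. As $E_s$ is independent of $\mathcal F_s$, the conditional Cauchy–Schwarz inequality gives $\|\Delta_sY\|_2^2\le\mathbb P(E_s)\,\mathbb ED_s^2$. Also,
$$
\mathbb P(E_s)=1-\prod_{t\in\mathcal T}(1-m_{t-s})^N\le q(M_s).
$$
This proves the first inequality.

For the second, $\|\Delta_{t-k}\bar v_t\|_2$ is the $\sigma_k$ in (9). By (2) and (7),
$$
\operatorname{var}\bar v_t\ge\sum_k\sigma_k^2\Big(\frac1{Nm_k}+\frac{N-1}N\Big)=\sum_k\frac{\sigma_k^2}{\phi(m_k)}.
$$

Finally, $Y$ and $Y'$ are independent given $\mathcal F_\infty$. Martingale convergence and the zero-one law give $\mathbb E(Y|\mathcal F_\infty)-\mathbb EY=\sum_s\Delta_sY$, and likewise for $Y'$. Hence $\operatorname{cov}(Y,Y')=\sum_s\mathbb E(\Delta_sY\,\Delta_sY')$, and the last inequality follows. ∎

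**Proof of Theorem 5.** Let $Y$ and $Y'$ depend on disjoint sets of dates. The associated masses satisfy $M_s+M_s'\le1$. Take $\psi=\phi$ if $Y$ is treated as a sample moment and $\psi=q$ otherwise, and define $\tilde\psi$ in the same way for $Y'$. Both functions are increasing. Lemma 4 and the Cauchy–Schwarz inequality give
$$
\operatorname{corr}^2(Y,Y')\le\sup_s\psi(M_s)\tilde\psi(M_s')\le\max_{0\le m\le1}\psi(m)\tilde\psi(1-m). \tag{10}
$$
This is the bound in (b). If $\psi=\tilde\psi$, concavity gives
$$
[\psi(m)\psi(1-m)]^{1/2}\le\tfrac12[\psi(m)+\psi(1-m)]\le\psi(1/2).
$$
Since $\phi(1/2)=N/(N+1)$ and $q(1/2)=1-2^{-N}$, parts (a) and (c) follow.

For attainment, use the binary shift model with $L=2$, $m_0=1-m$ and $m_1=m$, in which $A$ has rank one. Let $Y$ be $\bar u_{1,t}$ or its sign, and let $Y'$ be $\bar u_{0,t-1}$ or its sign. By (6), $Y=Z_{t-1}\beta$ and $Y'=Z_{t-1}\beta'$, where $Z_{t-1}$, $\beta$ and $\beta'$ are independent. Thus
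$$
\operatorname{corr}^2(Y,Y')=\frac{(\mathbb E\beta)^2}{\mathbb E\beta^2}\cdot\frac{(\mathbb E\beta')^2}{\mathbb E\beta'^2}.
$$
For a binomial count $n$ with parameters $(N,m)$, this type of ratio is $\phi(m)$ for $n/N$ and $q(m)$ for $1\{n>0\}$. Choosing the maximizing $m$ gives equality in (10).

It remains to expand the bound in (b). Put $x=1-m$. Then $1-\phi(m)(1-m^N)$ lies between the maximum and the sum of
$$
\frac x{1+(N-1)(1-x)}\quad\text{and}\quad(1-x)^N .
$$
At $x=2\ln N/N$, the sum is $(2+o(1))N^{-2}\ln N$. Fix $\delta\in(0,1)$. If $x\ge(2-\delta)\ln N/N$, the first term is at least $(2-\delta)N^{-2}\ln N$. Otherwise the second is at least $N^{\delta-2+o(1)}$. Letting $\delta\to0$ completes the proof. ∎

**Proof of Theorem 6.** (a) By (2) and (9),
$$
|\operatorname{corr}(\bar v_t,\bar v_{t-1})|\le\frac{N\sum_k\sigma_k\sigma_{k+1}}{(\sum_k\sigma_k)^2+(N-1)\sum_k\sigma_k^2}\le c_N,
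$$
unless all the $\sigma_k$ vanish, in which case the correlation is zero.

For the converse, suppose first that $v$ is constant on each set $C_z$ of a finite partition with $\mu$-masses $p_z>0$. Use the shift model with $C_{kz}\subset C_z$. Then $\gamma_v(j)=V\sum_km_km_{k+j}$, so the correlation is the ratio in (5) at $a=m$. Positive weight vectors of finite length are dense in $\ell^1$ among probability distributions, so these ratios have supremum $c_N$.

For a general $v$, take a function with finitely many values within $\delta$ of $v$, outside a $\mu$-null set, and use the model built for it. The two sample moments are bounded and differ by at most $\delta$, and $\operatorname{var}\bar v_t\ge V/N$. Their autocorrelations therefore differ by $O(\delta)$. Now let $\delta\to0$.

We next expand $c_N$. Extend $a$ by zero to $\mathbb Z$, and put $\eta=\sum_ka_k^2$ and $r=\sum_ka_ka_{k+1}/\eta\le1$. When $r>0$, the ratio $\rho$ in (5) satisfies
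$$
\frac1\rho=\frac1r\Big(1+\frac{\eta^{-1}-1}N\Big)\ge1+(1-r)+\frac1{N\eta}-\frac1N. \tag{11}
$$
For $L\ge3$, the choice $a_k=[1-\cos(2\pi k/L)]/L$, $0\le k<L$, gives $\eta=3/(2L)$ and $r=[2+\cos(2\pi/L)]/3$. With $L\sim(2\pi^2N)^{1/3}$, the equality in (11) yields
$$
\frac1\rho-1\sim\frac{2\pi^2}{3L^2}+\frac{2L}{3N}\sim(2\pi^2)^{1/3}N^{-2/3}.
$$

To show that this is optimal, we may assume $1-r\le3N^{-2/3}$, by (11) and because $(2\pi^2)^{1/3}<3$. The sharp Nash inequality (Carlen and Loss, 1993) states that, for $g\in L^1(\mathbb R)\cap H^1(\mathbb R)$,
$$
\Big(\int g^2\Big)^3\le\frac{27}{16\pi^2}\int(g')^2\,\Big(\int|g|\Big)^4 .
$$
The piecewise linear interpolant $g$ of $a$ has $\int|g|=1$, $\int g^2=\eta(2+r)/3$ and $\int(g')^2=2\eta(1-r)$. Hence
$$
1-r\ge c\eta^2,\qquad c=\frac{8\pi^2}{27}\Big(\frac{2+r}3\Big)^3=\frac{8\pi^2}{27}+O(N^{-2/3}).
$$
By the inequality of arithmetic and geometric means,
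$$
c\eta^2+\frac1{N\eta}\ge3\Big(\frac c{4N^2}\Big)^{1/3}=(2\pi^2+o(1))^{1/3}N^{-2/3}.
$$
Together with (11), this proves (a).

(b) Scale $Y_t$ to have unit variance, and now let $\sigma_k=\|\Delta_{t-k}Y_t\|_2$, which vanishes for $k<0$. Lemma 4 gives
$$
\sum_k\frac{\sigma_k^2}{q(m_k)}\le1,\qquad|\operatorname{corr}(Y_t,Y_{t-j})|\le\sum_k\sigma_k\sigma_{k+j}\quad(j\ge1). \tag{12}
$$
Let $\rho=|\operatorname{corr}(Y_t,Y_{t-1})|$, and for a sequence $x$ on $\mathbb Z$ define
$$
\mathcal D(x)=\tfrac12\sum_k(x_{k+1}-x_k)^2=\sum_kx_k^2-\sum_kx_kx_{k+1}.
$$
Since $1/q(m)\ge1+(1-m)^N$, (12) implies
$$
1-\rho\ge\mathcal D(\sigma)+\sum_k(1-m_k)^N\sigma_k^2. \tag{13}
$$
As $2\pi^2<20$, we may assume $1-\rho\le20N^{-2}\ln^2N$.

Fix $\delta\in(0,1)$ and let $I=\{k:(1-m_k)^N<N^{\delta-2}\}$. Because the weights sum to at most one,
$$
|I|\le\Lambda:=\big(1-N^{-(2-\delta)/N}\big)^{-1}\sim\frac N{(2-\delta)\ln N}.
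$$
By (13), $\sum_{k\notin I}\sigma_k^2\le\tau^2$, where $\tau^2=20N^{-\delta}\ln^2N\to0$. Put $x_k=\max(\sigma_k-\sqrt{\tau/\Lambda},0)$. This sequence has at most $(1+\tau)\Lambda$ nonzero terms, and $\mathcal D(x)\le\mathcal D(\sigma)$. Also, $\sum_k(\sigma_k-x_k)^2\le\tau+\tau^2$ and $\sum_k\sigma_k^2\ge\rho$, so that $\sum_kx_k^2\ge1-o(1)$.

The adjacency matrix of a path with $n$ vertices has largest eigenvalue $2\cos(\pi/(n+1))$. Applying this to each run of nonzero terms shows that a sequence with at most $n$ nonzero terms has $\mathcal D(x)\ge[1-\cos(\pi/(n+1))]\sum_kx_k^2$. Therefore
$$
1-\rho\ge(1-o(1))\frac{\pi^2}{2\Lambda^2}=(1-o(1))\frac{(2-\delta)^2\pi^2\ln^2N}{2N^2},
$$
uniformly over models and statistics. Letting $\delta\to0$ gives the upper bound on $\rho$.

For the converse, use the binary shift model with $m_k=1/L$, and let $Y_t=\sum_{k<L}y_k\operatorname{sgn}\bar u_{k,t}$. Set $y_k=0$ for $k\ge L$. By (6),
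$$
\operatorname{corr}(Y_t,Y_{t-j})=q(1/L)\,\frac{\sum_ky_ky_{k+j}}{\sum_ky_k^2}\quad(j\ge1). \tag{14}
$$
Take $y_k=\sin(\pi(k+1)/(L+1))$ for $k<L$, with $L=\lfloor N/(2\ln N)\rfloor$. The first autocorrelation is then at least $(1-N^{-2})\cos(\pi/(L+1))$, which is $1-(2\pi^2+o(1))N^{-2}\ln^2N$.

(c) By (12) and the Cauchy–Schwarz inequality, the sum is at most
$$
\tfrac12\Big(\sum_k\sigma_k\Big)^2\le\tfrac12\sum_kq(m_k)\le N/2 .
$$
With $y_k=1$ for $k<L$ in (14), the sum equals $q(1/L)(L-1)/2$, which tends to $N/2$ as $L\to\infty$. ∎

**Proof of Theorem 7.** We first bound $\rho=|\operatorname{corr}(\bar v_t,\bar v_{t-1})|$ under either hypothesis. We may assume $\gamma_v(1)\ne0$. Put $r=\gamma_v(1)/\gamma_v(0)$. We claim that $|r|<1$ and
$$
\frac V{\gamma_v(0)}\ge\frac{1+|r|}{1-|r|}. \tag{15}
$$
In case (a), this is Corollary 3(b).

In case (b), subtract a constant so that $v\in H$, and equip $H$ with the semi-inner product $\langle\cdot,Q\,\cdot\rangle$. In this product $A^*$ is symmetric, because $AQ=QA^*$. It is a contraction, because $Q-AQA^*$ is the variance operator of the errors. The spectral theorem, applied on the associated Hilbert space, gives $\gamma_v(j)=\gamma_v(0)\int\lambda^{|j|}\,d\nu(\lambda)$ for a probability measure $\nu$ on $[-1,1]$ with mean $r$. For $|z|<1$, Corollary 3(a) and Jensen's inequality yield
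$$
V\ge\sum_jz^{|j|}\gamma_v(j)=\gamma_v(0)\int\frac{1+z\lambda}{1-z\lambda}\,d\nu(\lambda)\ge\gamma_v(0)\,\frac{1+zr}{1-zr}.
$$
Letting $z\to\operatorname{sgn}r$ proves the claim.

By (2), (15) and the Cauchy–Schwarz inequality,
$$
\frac1\rho=\frac1{|r|}\Big(1+\frac{V/\gamma_v(0)-1}N\Big)\ge\frac1{|r|}+\frac{2/N}{1-|r|}\ge\big(1+\sqrt{2/N}\big)^2. \tag{16}
$$
This proves (a), and (b) when $u=v$. In case (b), the bilinear form $\operatorname{cov}(\bar v_t,\bar u_{t-1})$ is symmetric. If $\bar u_t$ and $\bar v_t$ have unit variances, polarization therefore gives
$$
4|\operatorname{cov}(\bar v_t,\bar u_{t-1})|\le b_N\big[\operatorname{var}(\bar v_t+\bar u_t)+\operatorname{var}(\bar v_t-\bar u_t)\big]=4b_N .
$$

For sharpness, take a finite partition $(C_z)$ with $\mu$-masses $p_z>0$, and let $(Z_t)$ be i.i.d. with these probabilities. Consider the stationary solution of
$$
f_t=\alpha f_{t-1}+(1-\alpha)\,\mu1_{C_{Z_t}}/p_{Z_t},\qquad\alpha=\big(1+\sqrt{2/N}\big)^{-1}.
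$$
With $v$ centered to lie in $H$, let $\Pi$ be the orthogonal projection onto the span of $v$ and the functions $\mu1_{C_z}/p_z-\mu$. This is a density autoregression with $A=\alpha\Pi$. Here $v$ is of ARCH type, and $P=\alpha Q$ is self-adjoint. If $v$ is constant on each $C_z$, then $r=\alpha$ and $\gamma_v(0)=V(1-\alpha)/(1+\alpha)$, so equality holds throughout (16). For a general $v$, refine the partition and approximate as in the proof of Theorem 6(a). ∎

**Proof of Theorem 8.** We first show that $\tilde f_t=\mu+\sum_kA^k\zeta_{t-k}$ is a density. Fix $u\ge0$ and let $\beta_k=-\operatorname{ess\,inf}\langle u,A^k\zeta_t\rangle\in[0,\infty]$. Choose $y_k\in[0,\beta_k)$, or $y_k=0$ if $\beta_k=0$. The events
$$
\{\langle u,A^k\zeta_{t-k}\rangle\le-y_k\}\quad(0\le k\le n),\qquad\{\langle u,A^{n+1}w_{t-n-1}\rangle\le0\}
$$
are independent. Each has positive probability, the last because $w_{t-n-1}$ is centered. On their intersection, $\omega_{t-k}\ge1$ gives
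$$
0\le\langle u,f_t\rangle\le\langle u,\mu\rangle-\sum_{k\le n}y_k .
$$
Hence $\sum_k\beta_k\le\langle u,\mu\rangle$, and so $\langle u,\tilde f_t\rangle\ge0$ a.s. Letting $u$ range over a countable dense subset of the nonnegative cone shows that $\tilde f_t\ge0$ a.s. Thus $(\tilde f_t)$ satisfies Assumption 1.

The errors $\omega_t\zeta_t$ are martingale differences whose variance operator is $\kappa$ times that of $\zeta_t$. The matrices $\Omega_k$ and all autocovariances of $(f_t)$ are therefore $\kappa$ times those of $(\tilde f_t)$, while $V$ is the same. Theorem 2(a) for $(\tilde f_t)$ gives the first claim.

Formula (2) remains valid. Writing $\tilde\gamma_v$ for the autocovariances under $(\tilde f_t)$, it gives
$$
\operatorname{corr}(\bar v_t,\bar v_{t-1})=\frac{\kappa N}{N_\kappa}\cdot\frac{N_\kappa\tilde\gamma_v(1)}{V+(N_\kappa-1)\tilde\gamma_v(0)}.
$$
The upper bounds in the proofs of Theorems 6(a) and 7 do not require $N$ to be an integer, so they apply to the second factor with $N_\kappa$ in place of $N$. The polarization step is unchanged. ∎
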